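# Quantum Tomography in Few Rounds: Error Bounds, Sample Complexity, and the Optimal Number of Pauli Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter who looks at some of the data before choosing the remaining measurements should need fewer measurement settings. We determine how many fewer. To estimate a rank-$r$ state in dimension $d$ to fixed accuracy in trace norm, using Pauli observables chosen in $k$ rounds, $\Theta(rd\log^{(k)}(d/r))$ settings are necessary and sufficient. Here $\log^{(k)}$ is the $k$-fold iterated logarithm, and the constants do not depend on $d$, $r$ or $k$. In particular, $\log^*(d/r)\pm O(1)$ rounds are necessary and sufficient to reach $O(rd)$ settings.

For accuracy $\varepsilon$ and every $k$, our protocol uses $O(r^2d^2/\varepsilon^2)$ copies, which we show is optimal even under unlimited adaptivity. For states of higher rank, the additional error is proportional to the weight outside the $r$ largest eigenvalues.

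## I. Introduction

A state of $n$ qubits is a density matrix of size $d=2^n$. Many states of experimental interest are close to having rank $r\ll d$, and so have only $O(rd)$ significant parameters. Compressed tomography [2, 3] exploits this by measuring a small subset of the $d^2$ Pauli observables. Its two main costs are the number $m$ of observables, or *settings*, and the number $t$ of copies of the state.

Flammia, Gross, Liu and Eisert [1] proved that $m=O(rd\log^6 d)$ random settings and $t=O(r^2d^2\varepsilon^{-2}\log d)$ copies give an estimate with
$$\|\hat\rho-\rho\|_{\rm tr}\le\varepsilon+C\|\rho_c\|_{\rm tr}, \tag{1}$$
where $\rho_c$ is the part of $\rho$ outside its $r$ largest eigenvalues. They also proved that adaptive protocols need $\Omega(r^2d^2/\log d)$ copies at constant accuracy.

Some logarithmic overhead in $m$ is unavoidable when all settings are fixed in advance [3]. Feedback may remove it, but each round of feedback interrupts the experiment for a classical computation. Here we ask what each round is worth, and obtain the following answers.

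*Settings versus rounds.* For every $k\ge1$, the bound (1) can be achieved in $k$ rounds with
$$m=O\Big(rd\,\big[\log^{(k)}(d/r)+\log(2/\varepsilon)\big]\log(2/\varepsilon)\Big).$$
Conversely, every $k$-round protocol needs $m=\Omega(rd\log^{(k)}(d/r))$, even if it is given exact expectation values. Thus for pure states at fixed accuracy, the optimal number of settings is of order $dn$ in one round, $d\log n$ in two, $d\log\log n$ in three, and so on.

*Sample complexity.* The same protocol uses $t=O(r^2d^2/\varepsilon^2)$ copies, and we prove a matching lower bound for all adaptive protocols. So feedback saves settings, but it cannot save copies.

*Method.* We learn the diagonal blocks of $\rho$ in a random Clifford frame. Suppose the supports of the blocks of size $Kr$ are known. Then one further round, with only $rd/K^{\Omega(1)}$ settings, finds the supports of the blocks of size $2^{K^{\Omega(1)}}r$. Positivity of $\rho$ makes the errors of different rounds add, rather than multiply.

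*Limitations.* The bounds on $m$ match for fixed $\varepsilon$. In general they differ by a factor $O(\log^2(2/\varepsilon))$. The guarantee holds for each state with constant probability, which can be amplified, whereas the design in [1] serves all states simultaneously. Our constants are large.

### A. Related Work

The exponent six in [1] comes from Liu's restricted isometry theorem [4], which is still the bound quoted in the recent review [5]. For exact recovery of a fixed matrix, Gross [3] showed that $O(rd\log d)$ random settings suffice. He also used stabilizer states to show that a logarithm is needed. Our lower bound extends his example to any number of rounds.

Later upper bounds on the number of copies [6–8] retain logarithmic factors. Lowe and Nayak [9] proved the lower bound $\Omega(r^2d^2/\varepsilon^2)$ for nonadaptive protocols.

Adaptive compressed tomography with general bases was explored by Ahn *et al.* [10]. Grewal *et al.* [11] assemble a pure state from smaller blocks along a binary tree. They use Pauli *basis* measurements, which have $d$ outcomes, while ours have two. The value of adaptivity for sparse vectors was shown by Indyk, Price and Woodruff [12]. A tradeoff of the same iterated-logarithm form is known for sparse set disjointness [13].

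Several of our ingredients are borrowed. Measuring shifted diagonals after a pseudorandom rotation is the "hybrid approach" of [2]. Our refinement routine combines the fresh batches of the golfing scheme [3] with singular value projection [14]. Clipping plays the role that trimming plays in matrix completion [15]. Importance sampling of Pauli operators comes from direct fidelity estimation [16]. Sums of random Pauli operators are known to behave like Gaussian matrices [17], and we give a short proof of the version we need.

### B. Notation and Outline

Logarithms are to base 2. We put $\log^{(0)}x=x$ and $\log^{(k)}x=\max\{1,\log(\log^{(k-1)}x)\}$, and $\log^*x$ is the least $k\ge1$ with $\log^{(k)}x=1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. For Hermitian $X$ we also use the normalized norm $\|X\|_{2p}=(d^{-1}\operatorname{Tr}X^{2p})^{1/2p}$. The positive part of $X$ is $X_+$, and $\operatorname{clip}_\lambda(X)$ is obtained by moving each eigenvalue to the nearest point of $[-\lambda,\lambda]$. Both maps are projections onto convex sets, so neither increases Frobenius distances. We write $w=\|\rho_c\|_{\rm tr}$.

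Section II presents and analyzes the protocol. Section III proves the lower bounds, Section IV treats channels, and Section V lists open questions.

## II. Theory

We describe the measurements and the reconstruction, then bound the error and count the resources. In this section we round $r$ up to a power of two, which affects only constants.

### A. Random Pauli Measurements in Rounds

In each round, a protocol uses its earlier data and private randomness to choose a list of Pauli observables and their numbers of repetitions. Each repetition consumes one copy of $\rho$ and returns $\pm1$. The total length of the lists is at most $m$, and the total number of copies is at most $t$.

We draw a uniformly random Clifford unitary $U$ and from now on write $\rho$ for $U\rho U^\dagger$. This only relabels the Pauli observables and changes their signs, so no gates are applied. The rotation is undone in the final output.

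For a power of two $b\le d$, let $\mathcal B_b$ be the algebra of block-diagonal matrices with $d/b$ blocks of size $b$. It is spanned by the $bd$ Pauli operators that act as $I$ or $Z$ on the first $\log(d/b)$ qubits. For $X\in\mathcal B_b$ with blocks $X_\alpha$, put
$$|X|_b^2=\operatorname{avg}_\alpha\|X_\alpha\|_F^2=\tfrac bd\|X\|_F^2.$$
For Hermitian $X$, let $[X]_s$ keep the $s$ eigenvalues of largest modulus in each block. Ties are broken at random in a unitarily invariant way.

Let $\sigma_b\in\mathcal B_b$ be $d/b$ times the block-diagonal part of $\rho$. Its block traces $\tau_\alpha$ average to one, and $\sigma_d=\rho$.

A *$(b,\mu,\nu)$-batch* consists of $\mu$ independent uniform Pauli operators $P_i\in\mathcal B_b$, each measured $\nu$ times, with mean outcomes $y_i$. It updates a Hermitian guess $X\in\mathcal B_b$ to
$$\mathcal U(X)=X+\frac d\mu\sum_{i=1}^\mu\Big(y_i-\frac bd\operatorname{Tr}P_iX\Big)P_i. \tag{2}$$
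This is an unbiased estimate of $\sigma_b$. The settings of a batch do not depend on $X$, so any number of batches can be measured in a single round.

### B. Reconstructing the Density Matrix

The protocol is built from three routines. Put $s_i=\min\{2^i,2r\}$, and let $C_0,C_1$ be sufficiently large absolute integers.

**Refinement**, with parameters $(b,J)$. Set $X_{-1}=0$. For $i=0,\dots,J$, let $p_i=\max\{1,\log(b/s_i)\}$, take a fresh $(b,\,C_0s_ip_id,\,\lceil2^id/p_i\rceil)$-batch, and set $X_i=[\mathcal U(X_{i-1})]_{s_i}$. Return $X_J$.

**Enlargement**, with parameters $(b,B,h,\Pi)$. Here $b$, $B\le d$ and $h\ge2$ are powers of two satisfying
$$h^{19}r\le b<B\le2^hr,$$
and $\Pi\in\mathcal B_b$ is a projector of rank at most $hr$ in each block. Put
$$N=B/b,\qquad p=\log(B/r),\qquad\lambda=h^3/r.$$
Divide each block of size $B$ into $b\times b$ sub-blocks, indexed by pairs in $\mathbb F_2^{\log N}$. For $a\in\mathbb F_2^{\log N}$, let $\mathcal C_a\subset\mathcal B_B$ consist of the matrices supported on the sub-blocks $(i,i+a)$. These $N$ spaces are mutually orthogonal, and each is spanned by $bd$ Pauli operators.

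1. Form a pilot estimate $\tilde X$. If $r\le h^3$, set $\tilde X=0$. Otherwise let $s=r/h^2$, run refinement with parameters $(B,\log s)$, and update its output with a fresh $(B,spd,sd)$-batch. Call the result $\tilde Y$, and set $\tilde X=(\tilde Y-\lambda I)_+$.

2. Do the following independently for $l=1,\dots,L$, where $L=h^{11}$. Draw $a$ uniformly. Draw $\mu=h^7r^2d/b$ independent Pauli operators $P_i\in\mathcal C_a$ with probabilities $\pi(P)\propto\|\Pi P\Pi\|_F^2$. Measure each $rd$ times, with mean outcome $y_i$, and set
$$F_a=\frac1{B\mu}\sum_{i=1}^{\mu}\frac{y_i-\frac Bd\operatorname{Tr}P_i\tilde X}{\pi(P_i)}\,\Pi P_i\Pi,\qquad A_l=N\operatorname{clip}_{4\lambda/N}(F_a).$$
If $\Pi\mathcal C_a\Pi=0$, set $F_a=0$ instead.

3. Return $\big[\Pi\tilde X\Pi+L^{-1}\sum_lA_l\big]_{h^2r}\in\mathcal B_B$.

The pilot enters step 2 only through the classical processing. All settings are determined by $\Pi$ and fresh randomness, so enlargement takes one round.

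**Completion**, with parameters $(X,J)$, where $X\in\mathcal B_d$. Let $Q_i$ project onto the kernel of $[X]_{s_i}$, and set $Z_{-1}=0$. For $i=0,\dots,J$, take a fresh $(d,\,8s_id,\,2^id)$-batch and set
$$Z_i=\mathcal U(Z_{i-1})-Q_i\,\mathcal U(Z_{i-1})\,Q_i.$$
Return the density matrix nearest to $Z_J$ in Frobenius norm.

**The protocol.** Let $J=\lceil\log(2r/\varepsilon^2)\rceil$. Let $h_1$ be the least power of two that is at least
$$\max\{C_1,\ \varepsilon^{-2},\ 64\log^{(k-1)}(d/r)\},$$
and define
$$h_{j+1}=2^{h_j/32},\qquad b_j=\min\{d,\,h_j^{32}r\}.$$

- In round 1, run refinement with $(b_1,J)$ to obtain $X^{(1)}$. Also measure the batches for completion, and set them aside.
- While $b_j<d$, let $\Pi_j$ project onto the range of $X^{(j)}$. In round $j+1$, run enlargement with $(b_j,b_{j+1},h_j,\Pi_j)$ to obtain $X^{(j+1)}$.
- When $b_j=d$, apply completion to $(X^{(j)},J)$ and output the result $\hat\rho$.

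For $C_1\ge2^{10}$ we have $h_{j+1}\ge h_j^2$. Hence $\Pi_j$ has rank at most $h_jr$ per block, and every call to enlargement has admissible parameters.

### C. Error Bounds

**Theorem 1.** *Let $1\le r\le d$, $k\ge1$ and $0<\varepsilon\le1$. The protocol above, run with $c\varepsilon$ in place of $\varepsilon$, uses at most $k$ rounds, and*
$$m\le Crd\,\big[\log^{(k)}(d/r)+\log(2/\varepsilon)\big]\log(2/\varepsilon),\qquad t\le Cr^2d^2/\varepsilon^2.$$
*For every state $\rho$, with probability at least $0.9$,*
$$\|\hat\rho-\rho\|_{\rm tr}\le\varepsilon+C\|\rho_c\|_{\rm tr}.$$

To reduce the failure probability to $\delta$, run $O(\log(1/\delta))$ independent instances in parallel and keep the estimate with the least median distance to the others. This at most triples the error and adds no rounds.

We prove the error bound here and count the resources in Section II D. Three elementary facts will be used repeatedly.

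First, the random frame balances the blocks. For $M\succeq0$, let $\tau_\alpha(M)$ be $d/b$ times the trace of the $\alpha$th diagonal block of $UMU^\dagger$. By Parseval's identity,
$$\operatorname{avg}_\alpha(\tau_\alpha(M)-\operatorname{Tr}M)^2=\sum_S\big(\operatorname{Tr}SUMU^\dagger\big)^2,$$
where $S$ runs over the $d/b-1$ nontrivial $Z$-strings on the first $\log(d/b)$ qubits. Up to sign, each $U^\dagger SU$ is a uniform nonidentity Pauli operator. Since $\sum_P(\operatorname{Tr}PM)^2=d\|M\|_F^2$, we get
$$\mathbb E\operatorname{avg}_\alpha(\tau_\alpha(M)-\operatorname{Tr}M)^2\le\frac{(\operatorname{Tr}M)^2}{b},\qquad\mathbb E\operatorname{avg}_\alpha\tau_\alpha(M)^2\le2(\operatorname{Tr}M)^2. \tag{3}$$

Second, a positive matrix of trace $\tau$ is within Frobenius distance $\tau/\sqrt s$ of a matrix of rank $s$. Applying (3) to the state and to its residual part gives
$$\mathbb E|\sigma_b-[\sigma_b]_s|_b^2\le2/s,\qquad\mathbb E|\sigma_b-[\sigma_b]_{2r}|_b^2\le2w^2/r. \tag{4}$$

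Third, independent Hermitian random matrices $M_i$ satisfy
$$\mathbb E\Big\|\sum_i(M_i-\mathbb EM_i)\Big\|_{2p}^2\le4p\sum_i\mathbb E\|M_i\|^2. \tag{5}$$
To see this, symmetrize with random signs and expand the $2p$th power. Bound each normalized trace by the product of the operator norms. Then apply the scalar Khintchine inequality, whose constant is $(2p-1)!!\le p^p$.

The first lemma explains why errors only add from round to round. For a projector $Q$, put $g(Q)=\|Q\rho Q\|_F$.

**Lemma 2.** *Let $\Pi\in\mathcal B_b$ be a projector, let $X=\Pi X\Pi\in\mathcal B_b$ be Hermitian, and let $\Pi'$ project onto the range of $X$. Then*
$$g(I-\Pi')\le g(I-\Pi)+|X-\Pi\sigma_b\Pi|_b.$$

**Proof.** Since $g(Q)=\|\rho^{1/2}Q\rho^{1/2}\|_F$, the function $g$ is subadditive on mutually orthogonal projectors. Let $Q=\Pi-\Pi'$, so that $g(I-\Pi')\le g(I-\Pi)+g(Q)$. Splitting $Q$ into its blocks gives
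$$g(Q)\le\operatorname{avg}_\alpha\|(Q\sigma_bQ)_\alpha\|_F\le|Q\sigma_bQ|_b.$$
Finally, $Q\sigma_bQ=Q(\Pi\sigma_b\Pi-X)Q$. $\square$

**Lemma 3.** *Let $M,W,W'\in\mathcal B_b$ be Hermitian, and let $p\ge1$ be an integer with $2^p\ge b/s$. Then*
$$\big|[M+W+W']_s-M\big|_b\le3|M-[M]_s|_b+4\sqrt s\,\|W\|_{2p}+2|W'|_b.$$

**Proof.** Let $Y=M+W+W'$ and $H=[Y]_s-[M]_s$. Optimality of $[Y]_s$ gives $|H|_b^2\le2\langle Y-[M]_s,H\rangle$, in the inner product of $|\cdot|_b$.

The total rank of $H$ is at most $R=2sd/b$. By Hölder's inequality, the $R$ largest squared singular values of $W$ sum to at most $R(d/R)^{1/p}\|W\|_{2p}^2\le2R\|W\|_{2p}^2$. Hence $\langle W,H\rangle\le2\sqrt s\|W\|_{2p}|H|_b$. Bound the other two terms by Cauchy–Schwarz, divide by $|H|_b$, and add $|M-[M]_s|_b$. $\square$

In the next lemma the shot-noise term has no factor $p$. This is what keeps logarithms out of the sample complexity.

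**Lemma 4.** *Fix $\rho$ and $X$. For a $(b,\mu,\nu)$-batch with $\mu\ge d$, and an integer $1\le p\le\log(2b)$,*
$$\mathbb E\|\mathcal U(X)-\sigma_b\|_{2p}^2\le C\Big(\frac{pd}{\mu}|X-\sigma_b|_b^2+\frac{d^2}{\mu\nu}\Big).$$

**Proof.** The coefficient of $P_i$ inside the sum (2) is $x_i+(y_i-\operatorname{Tr}P_i\rho)$, where $x_i=\frac bd\operatorname{Tr}P_i(\sigma_b-X)$. Since $\mathbb Ex_i^2=|X-\sigma_b|_b^2/d$, inequality (5) bounds the contribution of the $x_i$ by the first term.

For the shot noise, condition on the $P_i$, symmetrize the individual outcomes, and replace the random signs by Gaussians using Jensen's inequality. The contribution is then at most
$$\frac{2\pi d^2}{\mu^2\nu}\,\mathbb E\|G\|_{2p}^2,\qquad G=\sum_i\gamma_iP_i,$$
with independent standard Gaussians $\gamma_i$. It remains to show that $(\mathbb E\|G\|_{2p}^{2p})^{1/p}\le C\mu$.

Expand this moment into words. Only words in which every index occurs an even number of times contribute, and their Gaussian weights are positive. The expected normalized trace of such a word factors over the qubits. Each of the first $\log(d/b)$ qubits contributes 1.

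On any other qubit the word equals $(-1)^{u^T\Gamma v}I$. Here $u,v\in\mathbb F_2^\mu$ are the uniformly random $X$- and $Z$-labels of the $P_i$, and the matrix $\Gamma$ depends only on the word. So this qubit contributes $2^{-\operatorname{rank}\Gamma}\in(0,1]$.

Deleting qubits therefore cannot decrease the normalized moment. Keep only the last $\log\beta$ qubits, where $\beta$ is the largest power of two with $\beta\le p$. This is possible because $p\le b$.

Now $G$ has the law of $\sum_P\sqrt{n_P}\,\gamma_PP$, where $n_P$ counts the occurrences of each of the $\beta^2$ Pauli operators. Binomial moment bounds give
$$(\mathbb E\max_Pn_P^p)^{1/p}\le C\beta^{2/p}(\mu/\beta^2+p)\le C(\mu/\beta^2+p).$$
The matrix $\sum_P\gamma_PP$ is $\sqrt\beta$ times a standard Gaussian Hermitian matrix. Its operator norm thus has $L^{2p}$ norm at most $C\sqrt\beta(\sqrt\beta+\sqrt p)\le C\beta$. By the contraction principle [18],
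$$(\mathbb E\|G\|^{2p})^{1/p}\le C(\mu+p^3)\le C\mu,$$
since $p^3\le Cd$. $\square$

**Lemma 5.** *The output of refinement satisfies $\mathbb E|X_J-\sigma_b|_b^2\le C(2^{-J}+w^2/r)$.*

**Proof.** Let $e_i=\mathbb E|X_i-\sigma_b|_b^2$. Then $e_{-1}\le2$ by (3). If $C_0$ is large enough, Lemmas 3 and 4 and the bounds (4) give
$$e_i\le\tfrac14e_{i-1}+C(2^{-i}+w^2/r).$$
Iterating proves the claim. $\square$

We turn to enlargement. Sampling a few of the spaces $\mathcal C_a$ can only work for a matrix that is spread evenly over its sub-blocks. Subtracting the pilot leaves such a matrix.

**Lemma 6.** *Except with probability $C/h^2$, the residual $E=\sigma_B-\tilde X$ is a sum $\bar E+E'$ of Hermitian elements of $\mathcal B_B$ with the following properties. Every $b\times b$ sub-block of $\bar E$ has operator norm at most $4\lambda/N$, and*
$$|\bar E|_B^2\le4\lambda,\qquad|E'|_B^2\le Ch^6/b.$$

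**Proof.** We first write $E=E_1+E_2$ so that
$$\|E_1\|\le2\lambda,\qquad\|(E_1)_\alpha\|_{\rm tr}\le2\tau_\alpha \tag{6}$$
always hold, and $|E_2|_B^2\le h^6/B$ except with probability $C/h^2$.

Suppose $r\le h^3$, so that $\lambda\ge1$. Take $E_1=\operatorname{clip}_1(\sigma_B)$. Then $\|(E_2)_\alpha\|_F\le(\tau_\alpha-1)_+$, so (3) and Markov's inequality suffice.

Suppose instead that $r>h^3$, and let $W=\tilde Y-\sigma_B$. Lemmas 4 and 5 give $\mathbb E\|W\|_{2p}^2\le C/s^2=C\lambda^2/h^2$. Hence $\|W\|_{2p}\le\lambda/2$ except with probability $C/h^2$. In that case
$$|W-\operatorname{clip}_\lambda W|_B^2\le B\lambda^2(\|W\|_{2p}/\lambda)^{2p}\le B\lambda^24^{-p}=h^6/B.$$
Put $M=\sigma_B+\operatorname{clip}_\lambda W-\lambda I$ and $E_1=\sigma_B-M_+$. Then $|E_2|_B=|M_+-\tilde X|_B\le|W-\operatorname{clip}_\lambda W|_B$. Moreover,
$$\sigma_B-2\lambda I\preceq M\preceq\sigma_B,\qquad M\preceq M_+\preceq M+2\lambda I.$$
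These relations give $\|E_1\|\le2\lambda$ and $\operatorname{Tr}(M_+)_\alpha\le\tau_\alpha$, which proves (6).

Next we spread $E_1$ over the sub-blocks. Its law is invariant under conjugation by Clifford unitaries on the last $\log B$ qubits. Indeed, the law of $\sigma_B$ is invariant, and the pilot is built equivariantly and does not use $\Pi$.

Work in one block $\alpha$ of size $B$. Let $A=(E_1^2)^{1/2}$, and let $R_1,\dots,R_N$ be the projectors defining the sub-blocks. Put $G_i=NA^{1/2}R_iA^{1/2}$. Parseval's identity gives
$$\xi:=\operatorname{avg}_i\|G_i-A\|_F^2=\sum_S\operatorname{Tr}(ASAS),$$
where $S$ runs over the $N-1$ nontrivial $Z$-strings in the span of the $R_i$. By invariance, in expectation each $S$ may be replaced by a uniform nonidentity Pauli operator on $\mathbb C^B$. Since $\sum_P\operatorname{Tr}(APAP)=B(\operatorname{Tr}A)^2$, we obtain $\mathbb E\xi\le4\,\mathbb E\tau_\alpha^2/b$.

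Let $T_i\preceq R_i$ be the spectral projector of $NR_iAR_i$ for eigenvalues at most $4\lambda$. Put $T=\sum_iT_i$ and $\bar E=TE_1T$. Then
$$\|T_iE_1T_j\|\le\|T_iAT_i\|^{1/2}\|T_jAT_j\|^{1/2}\le4\lambda/N.$$

The matrices $NR_iAR_i$ and $G_i$ have the same nonzero eigenvalues. Every eigenvalue $x>4\lambda$ satisfies $x\le(x-2\lambda)^2/\lambda$. As $\|A\|\le2\lambda$, such eigenvalues sum to at most $\|G_i-A\|_F^2/\lambda$. Thus $\operatorname{Tr}[(I-T)A]\le\xi/\lambda$, and
$$\|E_1-\bar E\|_F^2\le2\operatorname{Tr}[(I-T)A^2]\le4\xi.$$

Averaging over $\alpha$ and using (3) gives $\mathbb E|E_1-\bar E|_B^2\le32/b$. Markov's inequality now bounds $E'=E_2+E_1-\bar E$. Finally, $|\bar E|_B^2\le|E_1|_B^2\le4\lambda$ by (6). $\square$

**Lemma 7.** *Let $\Pi$ depend arbitrarily on $U$ and on earlier rounds. The output $X$ of enlargement satisfies $X=\Pi X\Pi$. Except with probability $C/h$,*
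$$|X-\Pi\sigma_B\Pi|_B\le(hr)^{-1/2}.$$

**Proof.** Clipping is an odd function, so on any given matrix it agrees with an odd polynomial. Odd powers preserve $\Pi\mathcal C_a\Pi$. Hence $\operatorname{clip}_{4\lambda/N}(F_a)\in\Pi\mathcal C_a\Pi\subset\mathcal C_a$, and in particular $X=\Pi X\Pi$.

Condition on $U$, $\Pi$ and the pilot data, and suppose the conclusion of Lemma 6 holds. A superscript $a$ will denote the component in $\mathcal C_a$. Put $x_P=\frac Bd\operatorname{Tr}PE$, so that
$$E^a=B^{-1}\sum_{P\in\mathcal C_a}x_PP,\qquad\sum_Px_P^2=B|E|_B^2.$$
For each fixed $a$, the matrix $F_a$ has mean $\Pi E^a\Pi$. The normalizing constant of $\pi$ is
$$\sum_{P\in\mathcal C_a}\|\Pi P\Pi\|_F^2=d\dim(\Pi\mathcal C_a\Pi)\le d\cdot\frac db(hr)^2=\frac{d\mu}{h^5}.$$
Bounding each variance by a second moment, we find
$$\sum_a\mathbb E|F_a-\Pi E^a\Pi|_B^2\le\frac1{Bh^5}\sum_{P\in\mathcal B_B}\Big(x_P^2+\frac1{rd}\Big)=\frac{|E|_B^2+1/r}{h^5}\le\frac C{h^2r}. \tag{7}$$

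The matrix $\Pi\bar E^a\Pi$ has at most one nonzero sub-block in each row and column. Its operator norm is therefore at most $4\lambda/N$, so clipping does not increase the distance from $F_a$ to it.

Now $\mathbb EA_l=\sum_a\mathbb E\operatorname{clip}_{4\lambda/N}(F_a)$, and the terms of this sum are orthogonal. Jensen's inequality, the triangle inequality and (7) give
$$|\mathbb EA_l-\Pi E\Pi|_B\le|E'|_B+\Big(\sum_a\mathbb E|F_a-\Pi\bar E^a\Pi|_B^2\Big)^{1/2}\le2|E'|_B+\frac C{h\sqrt r}\le\frac C{h\sqrt r}.$$

The $A_l$ are independent and $\|A_l\|\le4\lambda$. Let $W=L^{-1}\sum_l(A_l-\mathbb EA_l)$. By (5) and $p\le h$,
$$h^2r\,\mathbb E\|W\|_{2p}^2\le\frac{64h^2rp\lambda^2}{L}\le\frac{64}{h^2r}.$$

Apply Lemma 3 with $M=\Pi\sigma_B\Pi$, $W'=\mathbb EA_l-\Pi E\Pi$ and rank $h^2r$. The blocks of $M$ are positive with traces at most $\tau_\alpha$. By (3), the truncation term has unconditional mean square at most $C/(h^2r)$.

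So the squared error, restricted to the event of Lemma 6, has expectation at most $C/(h^2r)$. Markov's inequality finishes the proof. $\square$

**Proof of the error bound in Theorem 1.** Put $\Pi_0=I$ and
$$\delta_j=|X^{(j)}-\Pi_{j-1}\sigma_{b_j}\Pi_{j-1}|_{b_j}.$$
Lemma 5 controls $\delta_1$, and Lemma 7 controls the others. We have $\sum_jh_j^{-1/2}\le2\varepsilon$ and $\sum_jh_j^{-1}\le2/C_1$. Thus, with probability at least $0.95$,
$$\sum_j\delta_j\le\Delta:=C(\varepsilon+w)/\sqrt r.$$
Condition on a frame and data for which this holds. The completion batches are still fresh.

Let $j$ be the last round, and write $X=X^{(j)}$ and $\Pi=\Pi_{j-1}$. Iterating Lemma 2 gives $g(I-\Pi)\le\sum_{i<j}\delta_i$. Also, for every $s$,
$$\|[X]_s-\Pi\rho\Pi\|_F\le2\delta_j+\|\rho-[\rho]_s\|_F.$$
One more application of Lemma 2 yields $g(Q_i)\le2\Delta+\|\rho-[\rho]_{s_i}\|_F$. Hence $g(Q_i)^2\le C(\Delta^2+2^{-i})$.

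Given $Z_{i-1}$, the matrix $Z_i$ has mean $\rho-Q_i\rho Q_i$. Every Pauli operator satisfies $\|P-Q_iPQ_i\|_F^2\le2s_i$. Computing the variance in (2) therefore gives
$$\mathbb E\|Z_i-\rho\|_F^2\le g(Q_i)^2+\tfrac14\mathbb E\|Z_{i-1}-\rho\|_F^2+\tfrac142^{-i}.$$
It follows that $\mathbb E\|Z_J-\rho\|_F^2\le C\Delta^2$. Projecting onto the states does not increase this distance, so $\|\hat\rho-\rho\|_F\le C\Delta$ with overall probability at least $0.9$.

Finally, $\rho-\hat\rho$ is traceless, and its ordered eigenvalues are bounded above by those of $\rho$. Thus
$$\|\hat\rho-\rho\|_{\rm tr}=2\operatorname{Tr}(\rho-\hat\rho)_+\le2\sqrt r\,\|\hat\rho-\rho\|_F+2w\le C(\varepsilon+w).$$
Replacing $\varepsilon$ by $c\varepsilon$ gives the stated bound. $\square$

### D. Sample Complexity

We complete the proof of Theorem 1 by counting rounds, settings and copies.

If $h_j\ge64x$ and $h_j\ge2^{10}$, then $h_{j+1}=2^{h_j/32}\ge64\cdot2^x$. By induction, $h_j\ge64\log^{(k-j)}(d/r)$ for $j\le k$. Hence $b_k=d$, and at most $k$ rounds are used.

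Summing the batch sizes gives the following costs.

| Routine | Settings | Copies |
|---|---|---|
| Refinement in round 1 | $O(rd\log(2b_1/r)\log(2/\varepsilon))$ | $O(r^2d^2/\varepsilon^2)$ |
| Enlargement, step 1 | $O(rd/h)$ | $O(r^2d^2/h^3)$ |
| Enlargement, step 2 | $h^{18}r^2d/b\le rd/h$ | at most $r^2d^2/h$ |
| Completion | $O(rd\log(2/\varepsilon))$ | $O(r^2d^2/\varepsilon^2)$ |

We have $\sum_j1/h_j\le1$, and
$$\log(2b_1/r)=O\big(\log^{(k)}(d/r)+\log(2/\varepsilon)\big).$$
The bounds on $m$ and $t$ follow. $\square$

For extremely small $\varepsilon$, the number of settings can be capped at $O(rd\log^6d)$ with the same order of $t$. With that many settings, Theorem 1 of [1] bounds the error of the matrix Dantzig selector by $Cr\eta+Cw$, with high probability. Here its parameter $\eta$ must bound the operator norm of $\frac dm\sum_i(y_i-\operatorname{Tr}P_i\rho)P_i$. Lemma 4 with $b=d$, $X=\rho$ and $p=n$ allows $\eta=Cd/\sqrt t$ with probability $0.99$.

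## III. Lower Bounds

We now show that neither resource can be reduced. Informally, $k$ rounds require $\Omega(rd\log^{(k)}(d/r))$ settings, and any number of rounds requires $\Omega(r^2d^2/\varepsilon^2)$ copies. Throughout this section $r\le d/2$, and we round $r$ down to a power of two.

The hard states for the first bound are stabilizer codes. A protocol must find all the generators of the code. We show that each round can increase the number found by at most one exponentiation.

A stabilizer group is an abelian group of signed Pauli operators that does not contain $-I$. Its dimension is its number of independent generators. Let $\mathcal S$ be a uniformly random stabilizer group of dimension $q=\log(d/r)$, and let $\rho=d^{-1}\sum_{S\in\mathcal S}S$. This state has rank $r$. A query $P$ has expectation $\pm1$ if $\pm P\in\mathcal S$, which we call a *hit*. Otherwise it has expectation 0.

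Let $H$ be a stabilizer group of dimension $a<q$, and let $P\notin\pm H$. By Clifford symmetry,
$$\Pr[P\in\pm\mathcal S\mid H\subset\mathcal S]\le\frac{2^{q-a}-1}{4^{n-a}-1}\le\frac{2^a}{rd}. \tag{8}$$
For $a=q$ this probability is zero.

Consider a deterministic protocol that receives exact expectation values and makes at most $m=Krd$ queries. We may assume it never queries $I$. Let $H_j\subset\mathcal S$ be generated by the signed hits of the first $j$ rounds. A query in those rounds returned $\pm1$ exactly when $\pm P\in H_j$. Thus $H_j$ determines the whole transcript so far, and hence the next list.

**Lemma 8.** *Suppose $K\ge1/3$. Put $D_1=\lceil12K\rceil$ and $D_{j+1}=2^{9D_j}$. With probability at least $0.9$, we have $\dim H_j\le D_j$ for all $j$.*

**Proof.** By (8), the first round has at most $K$ hits on average. So $\Pr[\dim H_1>D_1]\le1/12$.

In later rounds the zero answers also carry information, so $\mathcal S$ is not uniform among the groups containing $H_j$. We handle this by summing over transcripts. Let $\mathcal H_j$ be the set of values of $H_j$ that can occur with $\dim H_i\le D_i$ for all $i\le j$. Define
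$$\Phi_j=\sum_{H\in\mathcal H_j}\Pr[H\subset\mathcal S],\qquad\Phi_0=1.$$

For $H\in\mathcal H_j$, consider the list for round $j+1$ that $H$ determines. Let $N_u(H)$ count the ordered $u$-tuples from this list that lie in $\pm\mathcal S$ and are independent modulo $\pm H$. Repeated use of (8) gives
$$\mathbb E[N_u(H)\mid H\subset\mathcal S]\le(K2^{\dim H+u})^u. \tag{9}$$

Write $D=D_{j+1}$. Every member of $\mathcal H_{j+1}$ contained in $\mathcal S$ is generated by some $H\in\mathcal H_j$ and one such tuple, with signs fixed by $\mathcal S$ and $\dim H+u\le D$. Therefore
$$\Phi_{j+1}\le\Phi_j\sum_{u=0}^D(K2^D)^u\le2^{2D^2}\Phi_j.$$
It follows that $\Phi_j\le2^{4D_j^2}$.

Now suppose $j\ge1$, $H_j\in\mathcal H_j$ and $\dim H_{j+1}>D_{j+1}$. Then round $j+1$ has more than $D_{j+1}-D_j$ hits that are independent modulo $\pm H_j$. Hence
$$N_{D_j}(H_j)\ge(D_{j+1}-2D_j)^{D_j}\ge2^{8D_j^2}.$$
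By (9), Markov's inequality and a union bound over $\mathcal H_j$, this event has probability at most
$$2^{-8D_j^2}\,\Phi_j\,(K2^{2D_j})^{D_j}\le2^{-D_j^2}.$$
Since $D_1\ge4$, the failure probabilities sum to less than $0.1$. $\square$

We can now state the first bound precisely.

**Theorem 9.** *Let $r\le d/2$. Suppose a $k$-round protocol achieves $\|\hat\rho-\rho\|_{\rm tr}<1$ with probability at least $2/3$ for every state of rank at most $r$. Then*
$$m\ge\tfrac1{300}\,rd\log^{(k)}(d/r),$$
*even if the protocol receives exact expectation values.*

**Proof.** Fix the private randomness so that the protocol succeeds with probability at least $2/3$ over $\mathcal S$.

If $H_k\ne\mathcal S$, there are at least two ways to choose the signs of $\mathcal S$ consistently with $H_k$. They are equally likely, give the same transcript, and define mutually orthogonal states. The output is correct for at most one of them. Hence $\Pr[H_k=\mathcal S]\ge1/3$.

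Following the all-zero transcript and applying (8), the probability of ever getting a hit is at most $K$. So $K\ge1/3$, and Lemma 8 forces $q\le D_k$. Since $\log(10D_{j+1})\le10D_j$,
$$\log^{(k)}(d/r)=\log^{(k-1)}q\le10D_1\le150K.$$
The rounding of $r$ costs a further factor of two. $\square$

In particular, $m=O(rd)$ requires $k\ge\log^*(d/r)-O(1)$. At fixed accuracy, Theorem 1 attains $m=O(rd)$ with $k=\log^*(d/r)$.

For the number of copies we use Assouad's method [19]. Unlike the packing argument of [1], it loses no logarithm.

**Theorem 10.** *Let $r\le d/2$ and $\varepsilon\le c$. Suppose an adaptive Pauli protocol achieves $\|\hat\rho-\rho\|_{\rm tr}\le\varepsilon$ with probability at least $2/3$ for every state of rank at most $r$. Then $t\ge cr^2d^2/\varepsilon^2$.*

**Proof.** Let $\phi$ be the qubit state with Bloch vector $(1,1,1)/\sqrt3$. Write
$$\rho_0=\phi^{\otimes q}\otimes I/r=VV^\dagger/r,$$
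and complete the isometry $V$ to a unitary $(V,V_\perp)$. Put $d'=d-r$. For $0<a\le1/10$ and $u\in\{\pm1\}^{d'\times r}$, define
$$W_u=V+\frac a{\sqrt{d'}}V_\perp u,\qquad\rho_u=\frac{W_uW_u^\dagger}{r(1+a^2)}.$$
Comparing purifications gives $\|\rho_u-\rho_0\|_{\rm tr}\le2a$. So $|\operatorname{Tr}P\rho_u|\le3^{-1/2}+2a<0.8$ for every $P\ne I$.

Let $u^e$ be $u$ with entry $e$ flipped. Then
$$|\operatorname{Tr}P(\rho_u-\rho_{u^e})|\le\frac{4a}{r\sqrt{d'}}\big|(V_\perp^\dagger PW_u)_e\big|+\frac{4a^2}{rd'}.$$
The squares of these quantities sum over $e$ to at most $33a^2/(rd')$.

Two $\pm1$ variables with means $x,y\in[-0.8,0.8]$ have relative entropy at most $3(x-y)^2$ nats. By the chain rule, the laws $\mathbb P_u$ of the transcript satisfy
$$\operatorname{avg}_e\mathrm{KL}(\mathbb P_u\,\|\,\mathbb P_{u^e})\le\frac{100\,ta^2}{(rd')^2}.$$
Suppose the right side is at most $1/10$. By Pinsker's inequality, the average total variation distance is then below $0.23$. For uniform $u$, every estimator of $u$ therefore gets an expected fraction at least $(1-0.23)/2>0.38$ of the entries wrong.

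On the other hand, for some absolute constant $C_2$, the set $\mathcal G=\{u:\|u\|\le C_2\sqrt{d'}\}$ has probability at least $0.99$ [18]. Let $\hat u\in\mathcal G$ be nearest in trace norm to
$$a^{-1}r(1+a^2)\sqrt{d'}\,V_\perp^\dagger\hat\rho V.$$
If $u\in\mathcal G$ and the protocol succeeds, then $\|\hat u-u\|_{\rm tr}\le4r\sqrt{d'}\varepsilon/a$. Hence
$$\|\hat u-u\|_F^2\le\|\hat u-u\|\,\|\hat u-u\|_{\rm tr}\le8C_2rd'\varepsilon/a.$$
With $a=200C_2\varepsilon$, at most a fraction $0.01$ of the entries of $\hat u$ are then wrong. The expected fraction of wrong entries is thus at most $1/3+0.02<0.38$, a contradiction. So $t>(rd')^2/(1000a^2)$. $\square$

## IV. Process Tomography

A channel of Kraus rank $r$ has a Jamiołkowski state of rank $r$ in dimension $d^2$. As shown in [1, Sec. VI], a Pauli measurement on this state can be simulated without an ancilla, using one random Pauli eigenstate as input and one Pauli measurement on the output.

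Theorem 1 therefore applies with $d^2$ in place of $d$. It estimates the Jamiołkowski state to trace-norm error $\varepsilon$ from $O(r^2d^4/\varepsilon^2)$ uses of the channel. At fixed accuracy, $k$ rounds and $O(rd^2\log^{(k)}(d^2/r))$ settings suffice.

## V. Conclusion

At fixed accuracy, rank-$r$ tomography with $k$ rounds of Pauli measurements takes $\Theta(rd\log^{(k)}(d/r))$ settings. The optimal $\Theta(r^2d^2/\varepsilon^2)$ copies can be attained at the same time, for every $k$, together with robustness to small eigenvalues.

The main open question is whether, for a given number of rounds, the number of settings must grow at all as $\varepsilon\to0$. It would also be useful to reduce the constants in enlargement far enough to test the two-round protocol on systems of realistic size.

## References

1. S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, *Quantum tomography via compressed sensing: error bounds, sample complexity, and efficient estimators*, New J. Phys. **14**, 095022 (2012).
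2. D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, *Quantum state tomography via compressed sensing*, Phys. Rev. Lett. **105**, 150401 (2010).
3. D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inf. Theory **57**, 1548 (2011).
4. Y.-K. Liu, *Universal low-rank matrix recovery from Pauli measurements*, arXiv:1103.2816.
5. Z. Qin, M. B. Wakin and Z. Zhu, *Statistical and algorithmic foundations of probing quantum systems with compressive measurements: a review*, arXiv:2605.27191.
6. D. Xia, *Estimation of low rank density matrices by Pauli measurements*, arXiv:1610.04811.
7. M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *Fast state tomography with optimal error bounds*, arXiv:1809.11162.
8. Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu, *Optimal allocation of Pauli measurements for low-rank quantum state tomography*, arXiv:2411.04452.
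9. A. Lowe and A. Nayak, *Lower bounds for learning quantum states with single-copy measurements*, arXiv:2207.14438.
10. D. Ahn *et al.*, *Adaptive compressive tomography with no a priori information*, arXiv:1812.05289.
11. S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, *Nearly time-optimal pure state tomography with Pauli measurements*, arXiv:2601.04444.
12. P. Indyk, E. Price and D. P. Woodruff, *On the power of adaptivity in sparse recovery*, FOCS (2011).
13. M. Sağlam and G. Tardos, *On the communication complexity of sparse set disjointness and exists-equal problems*, FOCS (2013).
14. P. Jain, R. Meka and I. Dhillon, *Guaranteed rank minimization via singular value projection*, NIPS (2010).
15. R. Keshavan, A. Montanari and S. Oh, *Matrix completion from a few entries*, IEEE Trans. Inf. Theory **56**, 2980 (2010).
16. S. T. Flammia and Y.-K. Liu, Phys. Rev. Lett. **106**, 230501 (2011); M. P. da Silva, O. Landon-Cardinal and D. Poulin, Phys. Rev. Lett. **107**, 210404 (2011).
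17. C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brandão and J. A. Tropp, *Sparse random Hamiltonians are quantumly easy*, Phys. Rev. X **14**, 011014 (2024).
18. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
19. A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009).
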